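# An Exponentially Stable Quasi Monte Carlo Mixture Filter with the Minimax Rate for Observable Models with Gaussian State Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang (2020) states that the quasi Monte Carlo Kalman filter is exponentially stable under uniform observability, and that its mixture version is stable as the number of components tends to infinity. We show that the first statement is false, and we prove stronger conclusions for a modified filter. Our models have Lipschitz state and measurement functions, nondegenerate Gaussian state noise, a multi-step observability property, and a positive measurement density with mild regularity and tail bounds. The signal may be unstable and partially observed, and there is no signal-to-noise condition. The filter uses $m$ Gaussian components and $G$ nodes of discrepancy $D_G$. For fixed large $m$ and small $D_G$, it almost surely forgets its initial law at an exponential rate independent of $m$ and $G$. If the model is also smooth, its expected total variation distance from the optimal filter is at most $Ce^{-c\psi(m)}+Cm^2D_G$ at all times. In state dimension $d$, $\psi(m)$ is $m^{1/d}$ for Gaussian measurement noise, $m^{2/(3d)}$ for exponential tails, and $(\log m)^2$ for polynomial tails. In the worst case over each class, no mixture of $m$ Gaussians approximates the prediction density with a better order of $\psi$.

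**Keywords:** Quasi Monte Carlo, Gaussian mixture filter, stability, time-uniform approximation

**JEL codes:** C11, C32, C63

## 1 Introduction

The filter of Kalman (1960) stores finitely many numbers, forgets its initial condition under observability and controllability, and gives the exact conditional law. For nonlinear or non-Gaussian models, one would like to keep the first two properties and approximate the third, with an error that does not grow over time.

Gaussian filters match two moments at each step (Ito and Xiong, 2000), and the moments can be computed by quasi Monte Carlo (QMC) integration (Guo and Wang, 2006). Karvonen et al. (2020) bound the tracking error of Gaussian filters for linear measurements under contraction conditions. Zhang (2020) gives more general statements. His Theorems 2 and 3 assert exponential stability whenever the state is Feller and the linearized system is uniformly observable. His Theorem 4 compares the QMC filter with the exactly integrated Gaussian filter. His Theorems 5 and 6 treat non-Gaussian noise with $m$ components. They concern the limit $m\to\infty$, give no rate, and assume in their proofs that the optimal filter is stable.

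For nonergodic signals, Douc et al. (2010) prove exponential stability of the optimal filter when the measurement function is close to invertible. Oudjane and Rubenthaler (2005) and Heine and Crisan (2008) obtain time-uniform approximations under conditions on the relative size or tails of the two noises; see also Crisan, López-Yela and Míguez (2020). Gerber (2025) gives a time-uniform QMC bound for a scalar linear Gaussian model with zero observations. Del Moral and Gerber (2026) give general perturbation bounds for unstable signals. Their observations must satisfy a compatibility condition which, for data generated by the model, holds only on finite horizons.

Two papers are closest to ours on the size of the approximation. Cantelobre et al. (2024) construct a stable Gaussian-type filter with time-uniform error $\delta$ and size polynomial in $1/\delta$, for smooth mixing models on a bounded domain. Ma, Wu and Yang (2024) find the optimal size of a location mixture that approximates a single Gaussian convolution on the line.

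In this paper we first show that the moment-matching filter can diverge exponentially under Zhang's hypotheses (Theorem 1). We then modify the filter: the components are placed on a moving lattice, and QMC is applied to the likelihood instead of a linearization. For Lipschitz, observable models with nondegenerate Gaussian state noise and regular measurement noise (Assumptions 1–3), we prove three results.

- The filter is globally exponentially stable at fixed large $m$ and fixed small discrepancy, with an almost sure rate independent of both (Theorem 2).
- It approximates the optimal filter uniformly in time, with an error that decays faster than any power of $m$, plus a term linear in the discrepancy (Theorem 3). The discrepancy term needs smoothness. With Gaussian noise, $O(\log^d(1/\delta))$ components give error $\delta$.
- For the prediction density, the rate in $m$ is optimal in the worst case, up to the constant in the exponent, among all Gaussian mixtures (Theorem 4).

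To our knowledge, these are the first matching upper and lower bounds on the size of a Gaussian mixture filter for such models.

Section 2 describes the model and the filter. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Nonlinear and non-Gaussian state space models

### 2.1 Examples

**Example 1 (Stochastic volatility).** Log volatility follows $X_{t+1}=a+bX_t+\varepsilon_t$, and the log squared return is $Z_t=X_t+\eta_t$ with $\eta_t\sim\log\chi_1^2$. We allow $|b|\ge1$.

**Example 2 (Partial observation).** The drift is $F(x)=(x_2,\dots,x_d,f(x))$, where $f$ has an arbitrary finite Lipschitz constant. Only $x_1$ is measured, with Gaussian or Student $t$ noise.

### 2.2 The Model

We consider

$$X_{t+1}=F(X_t)+\varepsilon_t,\qquad Z_t=H(X_t)+e_t,\qquad e_t=H_2(X_t)\eta_t. \tag{1}$$

Here $X_t\in\mathbb R^d$ and $X_0\sim\mu=\mathcal N(\mu_0,\Sigma_0)$. The sequences $(\varepsilon_t)$ and $(\eta_t)$ are i.i.d., and independent of each other and of $X_0$. The state noise is centered Gaussian and nondegenerate. After a linear change of coordinates, $\varepsilon_t\sim\mathcal N(0,2I)$.

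Let $g(x,\cdot)$ be the density of $Z_t$ given $X_t=x$. The prediction density $p_t$ and the filtering density $\pi_t$ are those of $X_t$ given $Z_{0:t-1}$ and $Z_{0:t}$. We write $\phi_\sigma$ for the $\mathcal N(0,\sigma I)$ density, $\phi=\phi_1$, and $F^i$ for the $i$-th iterate of $F$. The assumptions involve a constant $L\ge1$, which may be arbitrarily large.

**Assumption 1.** $F$ and $H$ are measurable, and for all $x,x'$,
$$|F(x)-F(x')|+|H(x)-H(x')|\le L(1+|x-x'|).$$

**Assumption 2 (Uniform observability).** There is an integer $\ell\ge1$ such that, for all $x,x'$,
$$|F^\ell(x)-F^\ell(x')|\le L\Big(1+\sum_{i=0}^{\ell-1}|H(F^i(x))-H(F^i(x'))|\Big).$$

Given Assumption 1, this holds with $\ell=1$ when $H$ has a uniformly continuous inverse, which is the sufficient condition in Zhang's Lemma 1. It also holds for observable linear systems and, with $\ell=d$, in Example 2. It is a condition on the model, whereas Zhang's Definition 7 concerns coefficients produced by the filter.

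**Assumption 3 (Measurement noise).**

(i) $0<g\le L$, and $\sup\{g(x,z):|z-H(x)|>r\}\to0$ as $r\to\infty$.

(ii) For each $r>0$ there are $\lambda>0$ and a measurable $g_r>0$ such that $g(x',z)\ge g_r(x,z)$ for $|x'-x|\le r$, and $\sup_x\int g(x,z)g_r(x,z)^{-\lambda}dz<\infty$.

(iii) For some $\alpha\in[0,2]$, all $x$ and all $r>0$, the probability $P(|e_t|>r\mid X_t=x)$ is at most $Le^{-r^\alpha/L}$ if $\alpha>0$, and at most $Lr^{-1/L}$ if $\alpha=0$.

This covers Gaussian noise ($\alpha=2$) and every Student $t$ noise ($\alpha=0$) when $H_2$ and $H_2^{-1}$ are bounded. It also covers Example 1 ($\alpha=1$). In each case one can take $g_r=cg^C$ for suitable constants $c,C$.

The last assumption is used only to bound the QMC error.

**Assumption 4.** $F$ is $C^d$ with bounded derivatives of orders $1,\dots,d$. The density $g$ is $C^d$ in $x$, and $\sup_x\int|\partial_x^\beta g(x,z)|dz<\infty$ for $|\beta|\le d$.

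Below, $c$ and $C$ are positive constants that may change from line to line. They depend on the model, but not on $m$, $G$, the nodes or $t$. We always take $m\ge m_0$, where $m_0$ is a sufficiently large constant of the model.

### 2.3 Filtering approach

Given $m$, define $s$, a spacing $h$ and a radius $\rho$ by

$$h=s^{-1/2},\qquad \rho=\begin{cases}s^{1/\alpha},&\alpha>0,\\ e^{\sqrt s},&\alpha=0,\end{cases}\qquad (2\rho/h+1)^d=m. \tag{2}$$

Then $c\psi(m)\le s\le C\psi(m)$, where

$$\psi(m)=\begin{cases}m^{2\alpha/((2+\alpha)d)},&\alpha>0,\\ (\log m)^2,&\alpha=0.\end{cases} \tag{3}$$

We first locate the state roughly. Put $r_j(x)=\sum_{i<\ell}|Z_{j+i}-H(F^i(x))|$. Let $\tilde x_j$ be any measurable function of $Z_{j:j+\ell-1}$ with
$$r_j(\tilde x_j)\le1+\inf_{x\in\mathbb Z^d}r_j(x).$$
If $\ell=1$ and $H$ is invertible, one can take $\tilde x_j=H^{-1}(Z_j)$.

Set $K=1$ if $\alpha>0$, and $K=\lfloor\log\rho/(2\ell\log 2L)\rfloor$ if $\alpha=0$. For $t\ge K\ell$, let $c_t$ be the coordinatewise median of the points $F^{k\ell}(\tilde x_{t-k\ell})$, $k=1,\dots,K$. For $t<K\ell$, let $c_t=F^t(0)$. The median is the usual protection against outliers. The component means at time $t$ form the window

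$$\Lambda_t=h\mathbb Z^d\cap\big(c_t+[-\rho,\rho]^d\big).$$

It has at most $m$ points. It depends on $Z_{0:t-1}$ but not on the initial law of the filter.

We split the state noise into two independent $\mathcal N(0,I)$ parts. One is summed over the window, and the other supplies the covariance of the components.

The construction combines Gaussian sums (Alspach and Sorenson, 1972), moving grids (Bucy and Senne, 1971), mixture approximation of the transition density (Huber, Brunn and Hanebeck, 2006), and truncation driven by the observations (Oudjane and Rubenthaler, 2005).

### 2.4 Quasi Monte Carlo

The discrepancy of $v_1,\dots,v_G\in[0,1)^d$ is
$$D_G=\sup_B\big|G^{-1}\#\{i:v_i\in B\}-\operatorname{vol}(B)\big|,$$
where $B$ ranges over axis-parallel boxes in the unit cube. Halton points satisfy $D_G\le C(\log G)^d/G$ for $G\ge2$ (Niederreiter, 1992, Chapter 3).

Apply the standard normal quantile function to each coordinate of each $v_i$, and clip the result to $[-\sqrt s,\sqrt s]$. Let $\gamma_G$ be the empirical measure of these points. We also allow exact integration, written $G=\infty$. Then $\gamma_\infty$ is the law of a clipped standard normal vector, and $D_\infty=0$.

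### 2.5 Algorithm

**Algorithm 1: Lattice QMC filter**

- **Step 1.** Given an initial law $\mathcal N(\mu_0,\Sigma_0)$, put $x(u)=\mu_0+\Sigma_0^{1/2}u$ and compute the probability vector
$$a_1(w)\propto\int g(x(u),Z_0)\,\phi(w-F(x(u)))\,\gamma_G(du),\qquad w\in\Lambda_1.$$
- **Step 2.** At time $t\ge1$, report
$$\hat p_t(x)=\sum_{w\in\Lambda_t}a_t(w)\phi(x-w),\qquad \hat\pi_t(x)\propto g(x,Z_t)\hat p_t(x).$$
The point estimate $\bar X_t$ is the mean of $w+u$ under the law proportional to $a_t(w)g(w+u,Z_t)\gamma_G(du)$.
- **Step 3.** For $w\in\Lambda_t$ and $w'\in\Lambda_{t+1}$, compute
$$M_t(w,w')=\int g(w+u,Z_t)\,h^d\phi(w'-F(w+u))\,\gamma_G(du).$$
Set $a_{t+1}\propto a_tM_t$ and return to Step 2.

Apart from computing $c_t$, a period takes $mG$ evaluations of $F$ and $g$, and $O(m^2G)$ further operations. With linear Gaussian measurements, $\hat\pi_t$ is obtained from at most $m$ Kalman updates.

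## 3 Stability

### 3.1 Moment-matching filter

Consider the scalar model

$$X_{t+1}=X_t/2+\varepsilon_t,\qquad Z_t=H(X_t)+\eta_t, \tag{4}$$

where $X_0$ and all noises are independent standard normal variables. Let $\bar X_t(x)$ be the filtered mean of Zhang's Gaussian filter started from $\mathcal N(x,1)$.

**Theorem 1.** *There is a smooth $H$, with $H'\ge1$ and bounded derivatives of every positive order, for which the following hold.*

*(i) The linearized system is uniformly observable in the sense of Zhang's Definition 7, for every $x$ and every observation sequence.*

*(ii) Almost surely, there is an $x$ such that every neighborhood of $x$ contains an $x'$ with*
$$\limsup_{t\to\infty}10^{-t}|\bar X_t(x)-\bar X_t(x')|>0.$$

*(iii) With positive probability, the correctly initialized filter satisfies $|\bar X_t(0)|\ge10^t$ for all large $t$.*

*Parts (ii) and (iii) hold with exact integrals, and with any fixed set of nodes for $\mathcal N(0,1)$ whose empirical variance is close enough to one.*

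The signal is Feller, so Theorems 2 and 3 of Zhang (2020) fail as stated. Linear stability theory does not apply because the linearization depends on the initial condition. Failures of related filters were found by Krener (2002) and by Kelly, Majda and Tong (2015). After rescaling, (4) satisfies Assumptions 1–4, so the results below apply to it.

### 3.2 Lattice filter

**Definition 1 (Hilbert distance).** For positive vectors $a$ and $a'$, let
$$d_H(a,a')=\log\max_{w,w'}\frac{a(w)a'(w')}{a(w')a'(w)}.$$
For a positive matrix $M$, let $\Delta(M)$ be the largest distance between two rows, and let $\tau(M)=\tanh(\Delta(M)/4)$.

Birkhoff's theorem (Birkhoff, 1957; Seneta, 2006, Chapter 3) states that

$$d_H(aM,a'M)\le\min\{\Delta(M),\ \tau(M)d_H(a,a')\},\qquad\tau(MM')\le\tau(M)\tau(M'). \tag{5}$$

Its use for filter stability follows Atar and Zeitouni (1997).

Let $\mathcal F_t=\sigma(X_{0:t},Z_{0:t-1})$ and
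$$\Omega_t=\{|X_t-c_t|_\infty\le\rho/2,\ |\varepsilon_{t-1}|\le\rho\}.$$
Lemma 1 shows that the window rarely misses the state. Lemma 2 gives a contraction rate that does not deteriorate as the window grows.

**Lemma 1.** *Under Assumptions 1–3, $P(\Omega_t^c)\le Ce^{-cs}$ for $t\ge1$. For $t\ge K\ell$, the bound also holds conditionally on $\mathcal F_{t-K\ell}$.*

**Lemma 2.** *Under Assumptions 1–3, $\Delta(M_t)\le C\rho^2$ for every observation sequence. There are also constants $A_0\ge8\ell$ and $D_0>0$ such that, for $n=\lceil A_0\rho^2\rceil$, $D_G\le D_0$ and $t\ge1$,*
$$P\big(\Delta(M_t\cdots M_{t+n-1})>e^{-cn}\big)\le Ce^{-cs}.$$
*For $t\ge K\ell$, this also holds conditionally on $\mathcal F_{t-K\ell}$.*

**Theorem 2 (Exponential stability).** *Suppose Assumptions 1–3 hold, $m\ge m_0$ and $D_G\le D_0$. Put $\tau_t=\tau(M_1\cdots M_{t-1})$. For any Gaussian initial laws $\nu,\nu'$ and $t\ge2$,*

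$$\mathrm{KL}(\hat\pi_t^\nu\,|\,\hat\pi_t^{\nu'})+\rho^{-1}|\bar X_t^\nu-\bar X_t^{\nu'}|\le C\tau_t\min\{d_H(a_1^\nu,a_1^{\nu'}),\ \rho^2\}, \tag{6}$$

*where $\mathrm{KL}$ is relative entropy. For every observation sequence, $\tau_t\le(1-e^{-C\rho^2})^{t-1}$. For observations generated by (1),*

$$\limsup_{t\to\infty}\frac1t\log\tau_t\le-c\quad\text{almost surely}, \tag{7}$$

*with $c>0$ independent of $m$ and $G$.*

The initial laws need not be close, and no limit in $m$ or $G$ is taken.

### 3.3 Distance from the optimal filter

We next bound the error of one step. Let $\gamma=\mathcal N(0,I)$. For $w\in h\mathbb Z^d$, define
$$Q(y,w)=\frac{h^d\phi(w-y)}{\vartheta(y)},\qquad \vartheta(y)=\sum_{w\in h\mathbb Z^d}h^d\phi(w-y).$$
Then $k_x(z,w)=g(x,z)Q(F(x),w)$ is a probability density in $(z,w)$.

**Lemma 3.** *(a) Uniformly in $y$,*
$$|\vartheta(y)-1|+\Big\|\sum_wQ(y,w)\phi(\cdot-w)-\phi_2(\cdot-y)\Big\|_1\le Ce^{-s}.$$
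*(b) Suppose $G=\infty$ or Assumption 4 holds. For all $y$ and $\Theta\in\{I,\Sigma_0^{1/2}\}$,*
$$\Big\|\int k_{y+\Theta u}\,(\gamma_G-\gamma)(du)\Big\|_1\le C(e^{-cs}+s^{d/2}D_G).$$

**Theorem 3 (Time-uniform error).** *Suppose Assumptions 1–3 hold, together with Assumption 4 if $G<\infty$. Let $m\ge m_0$ and $D_G\le D_0$, and start the filter from $\mu$. Then*

$$\sup_{t\ge1}E\big[\|\hat p_t-p_t\|_1+\|\hat\pi_t-\pi_t\|_1\big]\le Ce^{-c\psi(m)}+C\rho^2s^{d/2}D_G, \tag{8}$$

*where $\rho^2s^{d/2}\le m^2$.*

Let $\mathcal G_m$ be the set of mixtures of at most $m$ Gaussian densities, with arbitrary weights, means and covariances.

**Theorem 4 (Lower bound).** *For every $d\ge1$ and $\alpha\in[0,2]$, there are a model satisfying Assumptions 1–4 and a constant $C$ such that, for all $m\ge2$ and $t\ge C\log m$,*
$$P\Big(\inf_{q\in\mathcal G_m}\|q-p_t\|_1\ge e^{-C\psi(m)}\Big)\ge\frac12.$$

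The mixture in Theorem 4 may be chosen with full knowledge of $p_t$, so the bound applies to every pruning or merging rule. Theorems 3 and 4 determine the worst-case number of components needed to approximate $p_t$ with expected error $\delta$ at all times.

| Measurement noise | Components, necessary and sufficient | Halton nodes, sufficient |
|---|---|---|
| Gaussian tails | $\Theta(\log^d(1/\delta))$ | $\delta^{-1}\operatorname{polylog}(1/\delta)$ |
| $0<\alpha<2$ | $\Theta(\log^{d/2+d/\alpha}(1/\delta))$ | $\delta^{-1}\operatorname{polylog}(1/\delta)$ |
| Polynomial tails | $\exp\Theta(\sqrt{\log(1/\delta)})$ | $\delta^{-1-o(1)}$ |

For $d=1$ and $\alpha>0$, this is the order found by Ma, Wu and Yang (2024) for one static approximation by location mixtures. Recursive computation over an infinite horizon therefore achieves the same order. In the last row, the rate is faster than polynomial because losing the state by a distance $\rho$ typically requires of order $\log\rho$ outliers.

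## 4 Conclusion

Uniform observability does not make the moment-matching filter stable. Under Assumptions 1–3, a Gaussian mixture on a moving lattice is exponentially stable at a fixed size. With exact integration, or with enough QMC nodes in a smooth model, its time-uniform error has the best possible worst-case rate in the number of components, up to the constant in the exponent.

Our constants depend on the dimension, and we do not claim that the dependence on $G$ is optimal. Non-Gaussian or degenerate state noise is not covered.

## References

Alspach, D.L., and H.W. Sorenson (1972): Nonlinear Bayesian estimation using Gaussian sum approximations, *IEEE Trans. Automatic Control* 17, 439–448.

Atar, R., and O. Zeitouni (1997): Exponential stability for nonlinear filtering, *Ann. Inst. H. Poincaré Probab. Statist.* 33, 697–725.

Birkhoff, G. (1957): Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85, 219–227.

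Bucy, R.S., and K.D. Senne (1971): Digital synthesis of non-linear filters, *Automatica* 7, 287–298.

Cantelobre, T., C. Ciliberto, B. Guedj, and A. Rudi (2024): Closed-form filtering for non-linear systems, arXiv:2402.09796.

Crisan, D., A. López-Yela, and J. Míguez (2020): Stable approximation schemes for optimal filters, *SIAM/ASA J. Uncertainty Quantification* 8, 483–509.

Del Moral, P., and M. Gerber (2026): A perturbation theory for Feynman–Kac models and their particle interpretations, arXiv:2610.21587.

Douc, R., E. Gassiat, B. Landelle, and E. Moulines (2010): Forgetting of the initial distribution for nonergodic hidden Markov chains, *Ann. Appl. Probab.* 20, 1638–1662.

Gerber, M. (2025): Safety of particle filters: some results on the time evolution of particle filter estimates, arXiv:2503.21334.

Guo, D., and X. Wang (2006): Quasi-Monte Carlo filtering in nonlinear dynamic systems, *IEEE Trans. Signal Processing* 54, 2087–2098.

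Heine, K., and D. Crisan (2008): Uniform approximations of discrete-time filters, *Adv. Appl. Probab.* 40, 979–1001.

Huber, M., D. Brunn, and U.D. Hanebeck (2006): Closed-form prediction of nonlinear dynamic systems by means of Gaussian mixture approximation of the transition density, *Proc. IEEE Conf. Multisensor Fusion and Integration*.

Ito, K., and K. Xiong (2000): Gaussian filters for nonlinear filtering problems, *IEEE Trans. Automatic Control* 45, 910–927.

Kalman, R.E. (1960): A new approach to linear filtering and prediction problems, *J. Basic Engineering* 82, 35–45.

Karvonen, T., S. Bonnabel, E. Moulines, and S. Särkkä (2020): On stability of a class of filters for nonlinear stochastic systems, *SIAM J. Control Optim.* 58, 2023–2049.

Kelly, D., A.J. Majda, and X.T. Tong (2015): Concrete ensemble Kalman filters with rigorous catastrophic filter divergence, *PNAS* 112, 10589–10594.

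Kleptsyna, M.L., and A.Yu. Veretennikov (2008): On discrete time ergodic filters with wrong initial data, *Probab. Theory Related Fields* 141, 411–444.

Krener, A.J. (2002): The convergence of the extended Kalman filter, arXiv:math/0212255.

Ma, Y., Y. Wu, and P. Yang (2024): On the best approximation by finite Gaussian mixtures, arXiv:2404.08913.

Niederreiter, H. (1992): *Random Number Generation and Quasi-Monte Carlo Methods*, SIAM.

Oudjane, N., and S. Rubenthaler (2005): Stability and uniform particle approximation of nonlinear filters in case of non ergodic signals, *Stoch. Anal. Appl.* 23, 421–448.

Regev, O. (2009): On lattices, learning with errors, random linear codes, and cryptography, *J. ACM* 56(6).

Seneta, E. (2006): *Non-negative Matrices and Markov Chains*, Springer.

Wendland, H. (2005): *Scattered Data Approximation*, Cambridge University Press.

Zhang, G. (2020): Quasi Monte Carlo Kalman filter for nonlinear and non-Gaussian state space models, working paper, Boston University.

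## A Proof

We use four elementary facts.

First, $\sqrt s\le\rho$ and $\log\rho=o(s)$. Powers of $\rho$ can therefore be absorbed into $e^{-cs}$.

Second, if $x_{k+1}=F(x_k)+v_k$, Assumption 1 and induction give

$$1+|F^i(y)-x_{j+i}|\le(2L)^i\Big(1+|y-x_j|+\sum_{k=j}^{j+i-1}|v_k|\Big). \tag{9}$$

Third, for each $j$, uniformly in $y$ and $h\le1$,

$$\sum_{w\in h\mathbb Z^d}h^d(1+|w-y|)^j\phi(w-y)\le C_j. \tag{10}$$

Fourth, let $f(z,x)$ be a probability density, and let $f'\ge0$ have positive finite $x$-integrals. Write $f(\cdot|z)$ and $f'(\cdot|z)$ for their normalizations in $x$. If $z$ is drawn from the marginal of $f$, then

$$E\|f(\cdot|z)-f'(\cdot|z)\|_1\le2\|f-f'\|_1. \tag{11}$$

Indeed, at a fixed $z$ with $x$-integrals $a$ and $a'$, we have $a\|f/a-f'/a'\|_1\le\|f-f'\|_1+|a-a'|$.

### A.1 Proof of lemmas

#### A.1.1 Proof of Lemma 1

Put $N_j=1+\sum_{i=j}^{j+\ell-1}(|\varepsilon_i|+|e_i|)$. Applying (9) to a point of $\mathbb Z^d$ nearest to $X_j$, and to $X_j$ itself, gives $r_j(\tilde x_j)+r_j(X_j)\le CN_j$. Assumption 2 and (9) then give $|F^\ell(\tilde x_j)-X_{j+\ell}|\le CN_j$.

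Let $t\ge K\ell$. By (9) again, for $1\le k\le K$,
$$|F^{k\ell}(\tilde x_{t-k\ell})-X_t|\le C(2L)^{K\ell}(1+S+S_k),$$
where
$$S=\sum_{i=t-K\ell}^{t-1}|\varepsilon_i|,\qquad S_k=\sum_{i=0}^{\ell-1}|e_{t-k\ell+i}|.$$
We condition on $\mathcal F_{t-K\ell}$.

If $\alpha>0$, then $K=1$, and $|X_t-c_t|_\infty>\rho/2$ forces $S+S_1>c\rho$. This has probability at most $Ce^{-c\rho^\alpha}=Ce^{-cs}$.

If $\alpha=0$, then $(2L)^{K\ell}\le\sqrt\rho$, and $K$ is of order $\sqrt s$. By the definition of the median, $|X_t-c_t|_\infty>\rho/2$ forces either $S>c\sqrt\rho$, or $S_k>c\sqrt\rho$ for at least $K/2$ values of $k$. The sums $S_k$ use disjoint periods, so successive conditioning bounds the probability by
$$CKe^{-c\rho/K^2}+2^K\big(C\rho^{-1/(2L)}\big)^{K/2}\le Ce^{-cs}.$$

For $t<K\ell$, (9) gives $|X_t-c_t|\le(2L)^{K\ell}(1+|X_0|+\sum_{i<t}|\varepsilon_i|)$, and the Gaussian estimates used for $S$ apply unconditionally. Finally, $P(|\varepsilon_{t-1}|>\rho\mid\mathcal F_{t-1})\le Ce^{-cs}$. ∎

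#### A.1.2 Proof of Lemma 2

Let $\mathcal X_t=\Lambda_t+[-\sqrt s,\sqrt s]^d$, a set of diameter at most $C\rho$. For $x,x'\in\mathcal X_t$ and $w,w'\in\Lambda_{t+1}$,
$$\log\frac{\phi(w-F(x))\phi(w'-F(x'))}{\phi(w'-F(x))\phi(w-F(x'))}=\langle w-w',F(x)-F(x')\rangle\le C\rho^2.$$
A bound on cross ratios is preserved when rows are mixed with positive weights. Hence $\Delta(M_t)\le C\rho^2$.

For the second claim we adapt the two-copy method of Kleptsyna and Veretennikov (2008) and Douc et al. (2010), keeping all constants independent of $m$ and $G$. Relabel time so that $t=0$, and let $n\ge8\ell\rho^2$.

A *path* is a sequence $(x_0,w_1,x_1,\dots,x_{n-1},w_n)$ with $x_0\in\mathcal X_0$, $w_k\in\Lambda_k$ and $x_k=w_k+u_k$. Its weight is
$$\prod_{k=0}^{n-1}h^d\phi(w_{k+1}-F(x_k))\prod_{k=1}^{n-1}g(x_k,Z_k)\,\gamma_G(du_k).$$
Let $W(x,b)$ be the total weight of paths from $x_0=x$ to $w_n=b$, and let $W(x)=\sum_bW(x,b)$. Each row of $M_0\cdots M_{n-1}$ is a positive mixture of the vectors $W(x,\cdot)$. It suffices to bound their cross ratios.

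We work on $\bigcap_{k=0}^n\Omega_k$. There $|w-F(x)|\le C\rho$ for $x\in\mathcal X_k$, $w\in\Lambda_{k+1}$ and $0\le k<n$. Applying this and (10) to the last Gaussian factor, and using $h^d\ge e^{-C\rho^2}$, we get

$$W(x,b)\ge e^{-C\rho^2}W(x). \tag{12}$$

*Step 1: A lower bound on the total weight.* Keep only the paths with $|w_k-X_k|_\infty\le1$ and $|u_k|_\infty\le1$ for $k\ge1$. There are at least $h^{-d}$ such lattice points $w_k$, and all lie in $\Lambda_k$. Also $\gamma_G([-1,1]^d)\ge\gamma([-1,1]^d)/2$ once $D_0$ is small. On these paths, for $1\le k<n$,
$$|x_k-X_k|\le2\sqrt d,\qquad |w_{k+1}-F(x_k)|\le C+|\varepsilon_k|.$$
The first Gaussian factor is at least $h^de^{-C\rho^2}$. Hence
$$-\log W(x)\le Cn+\sum_{k=1}^{n-1}T_k,\qquad T_k=|\varepsilon_k|^2+\log^+\frac1{g_{2\sqrt d}(X_k,Z_k)}.$$
Assumption 3(ii) gives $E[e^{\lambda T_k}\mid\mathcal F_k]\le C$ for some $\lambda>0$. By Markov's inequality there is a constant $C_1$ such that, outside an event of probability at most $e^{-n}$ given $\mathcal F_0$,

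$$W(x)\ge e^{-C_1n}\quad\text{for all }x\in\mathcal X_0. \tag{13}$$

*Step 2: Most of the weight stays near the signal.* Put $\theta=1/(16\ell)$. Call $k\in\{1,\dots,n-1\}$ *irregular* for a path if one of
$$|u_k|,\qquad |Z_k-H(x_k)|,\qquad |w_{k+1}-F(x_k)|$$
exceeds $r$. Call a path *bad* if it has at least $\theta n$ irregular indices.

Given $w_k$, the total weight of the choices of $(u_k,w_{k+1})$ is at most $C$. By (10), Assumption 3(i) and the definition of $D_G$, the irregular choices have weight at most $\omega(r)+CD_G$. Here $\omega(r)\to0$ as $r\to\infty$, uniformly in $m$, $G$ and the observations. Summing over the possible sets of irregular indices, the bad paths from $x$ weigh at most $(2C)^n(\omega(r)+CD_0)^{\theta n}$ when $\omega(r)+CD_0\le1$. Fix $r$ large and $D_0$ small so that this is at most $e^{-(C_1+1)n}$. By (13), the bad paths then weigh at most $e^{-n}W(x)$.

Call $k$ irregular for the signal if $|\varepsilon_k|>r$ or $|e_k|>r$. Its probability given $\mathcal F_k$ tends to zero uniformly as $r\to\infty$. After increasing $r$, the same counting shows that the signal has fewer than $\theta n$ irregular indices, outside an event of probability at most $e^{-n}$ given $\mathcal F_0$.

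Suppose $j=k-\ell+1\ge1$, and $j,\dots,k$ are regular for both a path and the signal. Then $|x_{i+1}-F(x_i)|\le2r$ for $j\le i<k$. By (9) and Assumption 1,
$$r_j(x_j)+|F(x_k)-F^\ell(x_j)|\le C,$$
and the same holds with $X$ in place of $x$. Assumption 2 gives $|F(x_k)-F(X_k)|\le C$. Thus, for a constant $R$, both $F(x_k)$ and $w_{k+1}$ lie in the ball $B_k$ of radius $R$ about $F(X_k)$. A path that is not bad has this property at all but $\ell+2\ell\theta n\le n/4$ of the steps $k=0,\dots,n-1$.

*Step 3: Cancellation.* Take two paths, starting from $x$ and $x'$. Let $\mathcal S_k$ be the condition that $F(x_k)$, $F(x'_k)$, $w_{k+1}$ and $w'_{k+1}$ all lie in $B_k$. With $\beta=e^{-4R^2}$, write
$$\phi(w_{k+1}-F(x_k))\,\phi(w'_{k+1}-F(x'_k))=\beta\phi(0)^2\mathbf 1_{\mathcal S_k}+\mathcal R_k.$$
The remainder $\mathcal R_k$ is nonnegative. On $\mathcal S_k$ it is at most $1-\beta$ times the left side.

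Insert this at every step of $W(x,b)W(x',b')$ and expand. Consider a term that uses the first summand at some step $k$. That summand is symmetric in $w_{k+1}$ and $w'_{k+1}$, and the later factors are symmetric in the two paths. Exchanging the paths from $w_{k+1}$ onward shows that the term is symmetric in $(b,b')$.

Therefore $W(x,b)W(x',b')-W(x,b')W(x',b)$ is at most the single term that uses only remainders. If neither path is bad, $\mathcal S_k$ holds at $n/2$ or more steps. That term is thus at most
$$\big((1-\beta)^{n/2}+2e^{-n}\big)W(x)W(x').$$
By (12),
$$\frac{W(x,b)W(x',b')}{W(x,b')W(x',b)}\le1+3e^{C\rho^2-\beta n/2}.$$
For $n=\lceil A_0\rho^2\rceil$ with $A_0$ large, this gives $\Delta(M_0\cdots M_{n-1})\le e^{-\beta n/4}$.

By Lemma 1, the excluded events have probability at most $C(n+1)e^{-cs}+2e^{-n}$, which is at most $Ce^{-cs}$ after changing the constants. The conditional statement follows from the conditional part of Lemma 1. ∎

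#### A.1.3 Proof of Lemma 3

(a) This is the smoothing property of discrete Gaussians, as used by Regev (2009). Put $\vartheta_\sigma(y)=\sum_wh^d\phi_\sigma(w-y)$. For $\sigma\in\{1/2,1\}$, Poisson summation gives
$$|\vartheta_\sigma(y)-1|\le\sum_{k\in\mathbb Z^d\setminus\{0\}}e^{-2\pi^2\sigma s|k|^2}\le Ce^{-s}.$$
Completing the square gives
$$\sum_wQ(y,w)\phi(x-w)=\phi_2(x-y)\,\frac{\vartheta_{1/2}((x+y)/2)}{\vartheta_1(y)}.$$
These two displays prove (a).

(b) Clipping changes $\gamma$ by at most $Ce^{-s/2}$ in total variation, which settles $G=\infty$. It remains to compare $\gamma_G$ with $\gamma_\infty$. By (a), replacing $Q$ by $h^d\phi$ costs $Ce^{-s}$. Fix $(z,w)$ and put
$$f(u)=g(y+\Theta u,z)\,h^d\phi(w-F(y+\Theta u)).$$
Apply the fundamental theorem of calculus in each coordinate, as in the proof of the Koksma–Hlawka inequality. This gives
$$\int f\,d(\gamma_G-\gamma_\infty)=\sum_{\emptyset\ne S\subset\{1,\dots,d\}}(-1)^{|S|}\int_{[-\sqrt s,\sqrt s)^S}\partial_Sf(v_S,\sqrt s)\,(\gamma_G-\gamma_\infty)(u_S\le v_S)\,dv_S,$$
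where the coordinates outside $S$ are set to $\sqrt s$. The difference of distribution functions is at most $D_G$ in absolute value. By Assumption 4 and (10), $\sum_w\int|\partial_Sf|\,dz\le C$ at every point. Taking absolute values, summing over $w$ and integrating over $z$ gives $Cs^{d/2}D_G$. ∎

### A.2 Proof of theorems

#### A.2.1 Proof of Theorem 1

Let $H(x)=x+S(x)$, where $S$ is smooth, odd and nondecreasing, with
$$S(x)=60\cdot10^k\quad\text{on }[10^k/2,\ 4\cdot10^k],\qquad k\ge0.$$
On the gaps $[4\cdot10^k,5\cdot10^k]$ use rescaled copies of one smooth step. All derivatives of positive order are then bounded.

Let $u$ be standard normal, or uniform on the nodes, and put $v=\operatorname{Var}u$. Given a predicted mean and variance $(x,P)$, let $\xi=x+\sqrt Pu$ and $V=\operatorname{Var}H(\xi)$. Zhang's recursion is
$$\kappa=\frac{\operatorname{Cov}(\xi,H(\xi))}{V+1},\qquad\bar X_t=x+\kappa(Z_t-EH(\xi)),\qquad P^+=P-\kappa^2(V+1),$$
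$$x_{\rm next}=\tfrac12\big(\bar X_t+\sqrt{P^+}\,Eu\big),\qquad P_{\rm next}=1+vP^+/4.$$
We start with an update by $Z_0$. Starting with a prediction only shifts the argument by one period.

Assume $0.95\le v\le1.05$ and $1.5(v-1)\|H'\|_\infty^2\le1$. If $P\in[1,1.4]$, then $V\le1.5\|H'\|_\infty^2$. By Cauchy–Schwarz,
$$P\ge P^+\ge P\big(1-vV/(V+1)\big)\ge0.$$
Thus $P$ stays in $[1,1.4]$.

(i) With exact integrals, the linearized state coefficient is $1/2$. The measurement coefficient is $EH'(\xi)\in[1,\|H'\|_\infty]$. The total measurement noise variance lies in $[1,1+1.5\|H'\|_\infty^2]$. The observability Gramian over any fixed number of periods therefore lies between positive constants.

(ii) Put $I_k=[10^k,3\cdot10^k]$. For $x\in I_k$, the function $H$ is affine with slope one within distance $10^k/2$ of $x$. Uniformly in such $x$, as $k\to\infty$,
$$EH(\xi)=x+60\cdot10^k+O(1),\qquad\kappa=\frac{Pv}{Pv+1}+o(1)\in[0.4,0.6].$$
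If also $|Z_t|\le10^k$, then
$$-x_{\rm next}=\tfrac12\big(60\kappa10^k-(1-\kappa)x-\kappa Z_t\big)+O(1)$$
lies between $10.8\cdot10^k-O(1)$ and $18.3\cdot10^k+O(1)$. The same calculation applies to $-I_k$. For large $k$ we obtain

$$x\in\pm I_k\ \text{ and }\ |Z_t|\le10^k\quad\Longrightarrow\quad x_{\rm next}\in\mp I_{k+1}. \tag{14}$$

Since $E|Z_t|$ is bounded, $\sup_t10^{-t}|Z_t|<\infty$ almost surely. For a large random $k$, (14) therefore applies at every step to the filters started at $\pm2\cdot10^k$. As $\bar X_t=2x_{\rm next}+O(1)$, this pair of initial means satisfies the inequality in (ii).

If the endpoints of an interval satisfy that inequality, so do the endpoints of one of its halves. Repeated bisection gives nested intervals shrinking to a point $x$. By the triangle inequality, one endpoint of each interval can serve as $x'$.

(iii) Choose $k$ large enough for (14), and such that the event $\{|Z_t|\le10^{k+t-1}\text{ for all }t\ge1\}$ has positive probability. This event and $X_0$ are jointly independent of $\eta_0$. The first gain is positive, so the predicted mean at time one is a nonconstant affine function of $Z_0$. It therefore lies in $I_k$ with positive probability given the event. Then (14) applies at all later steps. ∎

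#### A.2.2 Proof of Theorem 2

Write $d_t=d_H(a_t^\nu,a_t^{\nu'})$ and $\Delta_t=\Delta(M_1\cdots M_{t-1})$. The matrices do not depend on the initial law, so (5) gives $d_t\le\min\{\tau_td_1,\Delta_t\}$. By Lemma 2 and (5), $\Delta_t\le C\rho^2$. Concavity of $\tanh$ then gives $\Delta_t\le C\rho^2\tau_t$.

The ratio $\hat\pi_t^\nu/\hat\pi_t^{\nu'}$ lies in $[e^{-d_t},e^{d_t}]$, so the relative entropy is at most $d_t$. The two laws that define $\bar X_t$ satisfy the same ratio bound. They are thus within $2d_t$ in total variation, and $w+u$ ranges over a set of diameter at most $C\rho$. This proves (6). The bound for arbitrary observations follows from $\tau(M_t)\le1-e^{-C\rho^2}$.

For (7), take $n$ from Lemma 2, and note that $n\ge K\ell$. For $j\ge1$, let
$$E_j=\{\Delta(M_{2jn}\cdots M_{2jn+n-1})\le e^{-cn}\}.$$
Then $E_j\in\mathcal F_{(2j+1)n}$, and $P(E_j\mid\mathcal F_{(2j-1)n})\ge1/2$ for $m\ge m_0$. The strong law for bounded martingale differences gives
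$$\liminf_{J\to\infty}J^{-1}\sum_{j\le J}\mathbf 1_{E_j}\ge1/2\quad\text{almost surely}.$$
By (5), each event that occurs contributes a factor of at most $e^{-cn}$ to $\tau_t$, and every other factor is at most one. Hence $\limsup t^{-1}\log\tau_t\le-c/4$. ∎

#### A.2.3 Proof of Theorem 3

Take $n$ from Lemma 2 and put $\delta=e^{-cs}+s^{d/2}D_G$. First suppose $t>n$, and let $j=t-n$.

*Step 1: Two auxiliary laws.* Under $P^{\rm I}$ and $P^{\rm II}$, the process follows (1) up to and including $(X_{j-1},Z_{j-1})$. For $j\le k\le t$, it is generated by
$$w_k\sim Q(F(X_{k-1}),\cdot),\qquad X_k=w_k+U_k,\qquad Z_k\sim g(X_k,\cdot).$$
Under $P^{\rm I}$, every $U_k$ has law $\gamma$. Under $P^{\rm II}$, $U_k\sim\gamma_G$ for $k<t$, and $U_t\sim\gamma$. The windows are the same functions of the observations under all three laws.

By Lemma 3(a), the laws of $(X_{0:t},Z_{0:t-1})$ under $P$ and $P^{\rm I}$ differ by at most $Cne^{-s}$ in total variation.

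Let $\mathcal E=\{w_k\in\Lambda_k\text{ for }j\le k\le t\}$. If $w_k\notin\Lambda_k$, then $|X_k-c_k|_\infty>\rho/2$ or $|U_k|_\infty>\rho/2$. Lemma 1 and the preceding comparison give $P^{\rm I}(\mathcal E^c)\le Cne^{-cs}$.

Given the past up to $w_k$, the pair $(Z_k,w_{k+1})$ has density $\int k_{w_k+u}\,\gamma(du)$ under $P^{\rm I}$. Under $P^{\rm II}$, $\gamma$ is replaced by $\gamma_G$. By Lemma 3(b), the two laws of $(Z_{0:t-1},w_{j:t},X_t)$ differ by at most $Cn\delta$.

Let $f$ be the density of $(Z_{0:t-1},X_t)$ under $P$. The three estimates show that the density of these variables under $P^{\rm II}$, restricted to $\mathcal E$, is within $Cn\delta$ of $f$ in $L^1$. In that restricted density, replace each $Q$ by $h^d\phi$, and call the result $f'$. This changes it by a factor between $(1-Ce^{-s})^{n+1}$ and $(1+Ce^{-s})^{n+1}$. Since $ne^{-s}$ is bounded,
$$\|f-f'\|_1\le Cn\delta.$$

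*Step 2: Conditioning on the observations.* Normalizing $f$ in its last variable gives $p_t$. Normalizing $f'$ gives $p'_t=\sum_wa'_t(w)\phi(\cdot-w)$, where
$$a'_t\propto a'_jM_j\cdots M_{t-1},\qquad a'_j(w)=\int\phi(w-F(x))\,\pi_{j-1}(dx),\quad w\in\Lambda_j.$$
By (11), $E\|p_t-p'_t\|_1\le Cn\delta$. Also
$$\|p'_t-\hat p_t\|_1\le2\min\{1,\ \Delta(M_j\cdots M_{t-1})\}.$$
By Lemma 2, the right side has expectation at most $2e^{-cn}+Ce^{-cs}$. Since $s\le n\le C\rho^2$, we obtain
$$E\|p_t-\hat p_t\|_1\le Ce^{-cs}+C\rho^2s^{d/2}D_G.$$

*Step 3: Early times and the update.* If $t\le n$, take $j=1$. Under $P^{\rm II}$, also draw $X_0=\mu_0+\Sigma_0^{1/2}U_0$ with $U_0\sim\gamma_G$. Lemma 3(b) adds $C\delta$ to the comparison in Step 1, and now $p'_t=\hat p_t$. The same bound follows.

Finally, condition on $Z_{0:t-1}$ and apply (11) to $g(x,z)p_t(x)$ and $g(x,z)\hat p_t(x)$. This gives $E\|\pi_t-\hat\pi_t\|_1\le2E\|p_t-\hat p_t\|_1$. Since $s\ge c\psi(m)$, (8) follows. The inequality $\rho^2s^{d/2}\le m^2$ follows from $m\ge(\rho\sqrt s)^d$. ∎

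#### A.2.4 Proof of Theorem 4

We use the classical comparison of volume with covering numbers. In this proof $s$ ranges over the positive integers, and $h$ and $\rho$ are given by the first two formulas in (2). Let
$$\Gamma_s=h\mathbb Z^d\cap[-\rho,\rho]^d,\qquad N=|\Gamma_s|,$$
so that $(\rho/h)^d\le N\le e^{Cs}$.

*Step 1: The model.* The matrix $\Phi_s=(\phi_3(2(y-y')))_{y,y'\in\Gamma_s}$ has least eigenvalue at least $e^{-C_0s}$, for a constant $C_0$. This is a standard Fourier estimate (compare Wendland, 2005, Chapter 12). Restricting the integral below to $|\omega|_\infty\le\pi/(2h)$ and using orthogonality,
$$a^T\Phi_sa=(2\pi)^{-d}\int e^{-3|\omega|^2/2}\Big|\sum_ya_ye^{2i\omega\cdot y}\Big|^2d\omega\ge(2h)^{-d}e^{-3d\pi^2s/8}|a|^2.$$
Fix $A$ so large that $\sum_{s\ge1}e^{-As}\le1/2$ and, for all $s\ge1$,

$$e^{-As}<h/2,\qquad 2\|\nabla\phi_3\|_\infty Ne^{-As}\le e^{-C_0s}/2. \tag{15}$$

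Let $\zeta$ be a scalar standard normal variable. Using the binary digits of its probability transform, choose measurable functions $\xi_{s,y}(\zeta)$, for $s\ge1$ and $y\in\Gamma_s$, that are independent and uniform on $[-1,1]$. Let $\chi\not\equiv0$ be smooth and supported in the unit ball, with $0\le\chi\le1$. Put
$$b_\zeta(v)=\sum_{s\ge1}\sum_{y\in\Gamma_s}\xi_{s,y}(\zeta)\,e^{-(d+1)As}\chi\big(e^{As}(v-y)\big).$$
The bumps of each level are disjoint. Thus $|b_\zeta|\le1/2$, and $b_\zeta$ is bounded in $C^d$ uniformly in $\zeta$.

Set $V(v)=(1+|v|^2)^{\alpha/2}$ if $\alpha>0$, and $V(v)=1+d\log(1+|v|^2)$ if $\alpha=0$. Let $\varrho$ and $\varrho_\zeta$ be the densities proportional to $e^{-V}$ and $e^{-V}(1+b_\zeta)$. Then $\varrho/3\le\varrho_\zeta\le3\varrho$. The model is
$$X_0\sim\mathcal N(0,I),\qquad X_{t+1}=2X_t+\varepsilon_t,\qquad Z_t=(Y_t,\zeta_t),\qquad Y_t=X_t+\eta_t.$$
The pairs $(\eta_t,\zeta_t)$ are i.i.d., $\zeta_t$ is standard normal, and $\eta_t$ has density $\varrho_{\zeta_t}$ given $\zeta_t$.

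Assumptions 1 and 2 hold with $H(x)=(x,0)$ and $\ell=1$. Assumption 3 follows from the bounds on $\varrho_\zeta$ and from $V(v+v')\le C(V(v)+V(v'))$. Assumption 4 holds because the derivatives of $e^{-V}$ are integrable and $b_\zeta$ is bounded in $C^d$.

*Step 2: The prediction density is spread out.* Let $s$ be large, $J=\lceil\log_2\rho\rceil$ and $t\ge J$. We show that, for a suitable $C$, the event
$$E=\{p_t(Y_t-v)\ge e^{-Cs}\text{ whenever }|v|_\infty\le\rho+1\}$$
has probability at least $3/4$.

Put $i=t-J$. For a large constant $r$, the following hold together with probability at least $3/4$:
$$|\eta_t|\le r,\qquad\pi_i(\{x:|x-X_i|\le r\})\ge\tfrac12,\qquad\sum_{k=i}^{t-1}\big(|\varepsilon_k|^2+V(\eta_k)\big)\le rJ.$$
The last two use Markov's inequality. For the middle one, let $X'$ be a conditionally independent copy of $X_i$ given $Z_{0:i}$. Then $Y_i-X'$ has the law of $\eta_i$, so $P(|X'-X_i|>r)\le2P(|\eta_i|>r/2)$.

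Bayes' formula, whose denominator is at most $C^J$, gives
$$p_t(x_J)\ge C^{-J}\int\pi_i(dx_0)\prod_{j=0}^{J-1}\phi_2(x_{j+1}-2x_j)\prod_{j=1}^{J-1}\varrho(Y_{i+j}-x_j)\,dx_j.$$
Take $x_J=Y_t-v$, so that $|x_J-X_t|\le C2^J$. Restrict the integral to
$$|x_0-X_i|\le r,\qquad|x_j-X_{i+j}-2^{j-J}(x_J-X_t)|\le1\quad(0<j<J).$$
On this set, $|x_{j+1}-2x_j|\le|\varepsilon_{i+j}|+C$. Moreover, $V(Y_{i+j}-x_j)$ is at most $C(V(\eta_{i+j})+2^{j\alpha})$ if $\alpha>0$, and at most $C(V(\eta_{i+j})+j)$ if $\alpha=0$. Hence $-\log p_t(x_J)$ is at most $C(J+\rho^\alpha)$ in the first case and $CJ^2$ in the second. Both are at most $Cs$.

*Step 3: The next prediction varies in $N$ directions.* Fix $Z_{0:t-1}$ and $Y_t$ in $E$. Also fix all coefficients of $b_{\zeta_t}$ except $\xi=(\xi_{s,y})_{y\in\Gamma_s}$. Then $p_{t+1}$ is the normalization of
$$f_\xi(x)=\int\phi_2\big(x-2(Y_t-v)\big)\,p_t(Y_t-v)\,e^{-V(v)}\big(1+b_{\zeta_t}(v)\big)\,dv.$$
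The integral of $f_\xi$ is at most one, because $V\ge1$. Define
$$Tf=\big((f*\phi)(2(Y_t-y))\big)_{y\in\Gamma_s}\in\mathbb R^N,$$
so that $|Tf|_\infty\le\|f\|_1$.

The map $\xi\mapsto Tf_\xi$ is affine. Its matrix is $(\Phi_s+\Psi)\operatorname{diag}(\beta_y)$, where the entries of $\Psi$ are at most $2\|\nabla\phi_3\|_\infty e^{-As}$ in absolute value, and
$$\beta_y=e^{-(d+1)As}\int\chi\big(e^{As}(v-y)\big)\,p_t(Y_t-v)\,e^{-V(v)}dv\ge e^{-Cs}.$$
The last inequality uses $E$ and the bound $V(v)\le Cs$ for $|v|_\infty\le\rho+1$. By (15), the least singular value of $\Phi_s+\Psi$ is at least $e^{-C_0s}/2$. The affine map therefore has determinant at least $e^{-C_1sN}$ in absolute value, for a constant $C_1$.

*Step 4: Covering the mixtures.* Put $\delta=e^{-(C_1+2)s}$, and suppose $m\le N$. For $q=\mathcal N(a,P)$, the vector $Tq$ lists the values of the $\mathcal N(a,I+P)$ density at points in a ball of radius $C\rho$.

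All these values are at most $\delta$ if $\|P\|>\delta^{-2}$. The same holds if $\|P\|\le\delta^{-2}$ and $a$ is farther than $2\delta^{-2}$ from the ball. The remaining parameters lie in a set of diameter at most $C(\rho+\delta^{-2})$. Since $I+P\ge I$, the density is Lipschitz in $(a,P)$, with a constant depending only on $d$. Hence the vectors $Tq$ of single Gaussians have a $\delta$-net of size $e^{Cs}$ in the maximum norm.

Now round mixture weights down to multiples of $\delta/m$. This shows that
$$\{\lambda Tq:q\in\mathcal G_m,\ 0\le\lambda\le1\}$$
is covered by $e^{C_2sm}$ cubes of side $C\delta$, for a constant $C_2\ge1$.

*Step 5: Comparing volumes.* If $\|p_{t+1}-q\|_1<\delta$ for some $q\in\mathcal G_m$, then $Tf_\xi$ is within $\delta$ of one of these cubes. By Step 3, the set of such $\xi$ has volume at most
$$e^{C_2sm}(C\delta)^Ne^{C_1sN}\le e^{-sN/2},$$
provided $m\le N/(2C_2)$ and $s$ is at least a constant $s_0$.

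Since $\varrho_\zeta\le3\varrho$, the law of $(Z_{0:t-1},Y_t,\zeta_t)$ is at most three times a law under which $\zeta_t$ is standard normal and independent of $(Z_{0:t-1},Y_t)$. Under that law, $\xi$ is uniform on $[-1,1]^N$ and independent of everything fixed in Step 3. For $s_0$ large, therefore,
$$P\Big(\inf_{q\in\mathcal G_m}\|p_{t+1}-q\|_1\ge\delta\Big)\ge\frac34-3e^{-sN/2}\ge\frac12.$$

Given $m\ge2$, choose the least integer $s\ge s_0$ with $(\rho/h)^d\ge2C_2m$. Then $s\le C\psi(m)$ and $J+1\le C\log m$, which proves the theorem. ∎
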